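# On the Exhaustiveness of Directional Regression: A Short Proof

Claude

*Autonomous unpublished manuscript*

We give a short proof of the theorem of Li and Wang (2007) that directional regression (DR) recovers the whole central space under linearity, constant variance, and either of two equivalent nondegeneracy conditions. DR is built from a random matrix that depends on two independent responses. We identify its null vectors by averaging over one of the responses, without squaring the matrix. This one step gives the equivalence of the two conditions when applied to a scalar predictor, and the equality of the DR space with that of sliced average variance estimation when applied to the full predictor. The argument needs only a finite, nonsingular predictor covariance matrix. With finite fourth moments and suitably placed slices, we also deduce $\sqrt n$-consistency.

KEY WORDS: Central space; Exhaustive estimation; Inverse moments; Sliced average variance estimation.

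## 1. INTRODUCTION

Sufficient dimension reduction, developed by Li (1991), Cook and Weisberg (1991), and Cook (1998), among others, looks for a few linear combinations of a predictor that retain all that it says about a response.

Let $Y$ be a real response and $X$ a $p$-dimensional predictor with mean $\mu$ and finite, nonsingular covariance matrix $\Sigma$. Put $Z=\Sigma^{-1/2}(X-\mu)$. A subspace of $\mathbb R^p$ with orthogonal projection $P$ is a dimension reduction space if $Y\perp\!\!\!\perp Z\mid PZ$. The central space $\mathcal S=\mathcal S_{Y|Z}$, which we assume to exist, is the dimension reduction space contained in all the others. A method is exhaustive if its population target is exactly $\mathcal S$.

Sliced inverse regression (SIR; Li 1991) can miss symmetric dependence. Sliced average variance estimation (SAVE; Cook and Weisberg 1991) and contour regression (Li, Zha, and Chiaromonte 2005) address this through second moments. Li and Wang (2007) introduced directional regression (DR). Their main result, their Theorem 3 together with the inclusion in their Theorem 1, is that DR is exhaustive under linearity, constant variance, and either of two equivalent nondegeneracy conditions. Their Theorem 4 says that DR and SAVE have the same target.

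The original proofs, which are the simplest earlier ones known to us, make three separate calculations with the square of the DR matrix or of its quadratic form. Exhaustiveness comes from splitting the square and applying Jensen's inequality. The equivalence of the two conditions comes from the variance of a sum of three uncorrelated terms. The comparison with SAVE comes from a six-term expansion and a result of Ye and Weiss (2003).

In this article we dispense with all three calculations. Averaging the DR matrix over one of its two responses returns the centered second inverse moment. If that moment annihilates a vector, the quadratic form at that vector is a multiple of a product of two iid factors, and such a product vanishes only if the factors do. This is Lemma 1, and each theorem follows from it in a few lines.

The surrounding ideas are not ours. The expansion (3) below is Li and Wang's, and for square integrable inverse moments the conclusion of Lemma 1 can be read off their formula for the squared matrix. The conditioning argument for Theorem 1 is standard (see Li et al. 2005, thm. 2.3). The average that we take is the first projection of Hoeffding (1948). Ye and Yang (2008, lemma 1 and prop. 2) related the column space of a mean square to almost-sure null vectors, and described the SAVE space by the first two inverse moments. Shao, Cook, and Weisberg (2007) studied the exhaustiveness of SAVE, and Liu, Zhang, and Li (2026) built estimators on the constancy of inverse moments. Our contribution is the direct proof of Lemma 1 and its use in both dimension $p$ and dimension 1. None of these earlier results is assumed.

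Section 2 describes the null vectors of the DR matrix, and Section 3 gives the main theorem. Section 4, on which the main theorem does not depend, treats the sliced estimator. The proofs are in the Appendix.

## 2. THE NULL SPACE OF DIRECTIONAL REGRESSION

Equalities between random quantities hold almost surely, and a random quantity is *degenerate* if it is almost surely constant. Let $(\widetilde Z,\widetilde Y)$ be an independent copy of $(Z,Y)$, and define

$$
D=E[(Z-\widetilde Z)(Z-\widetilde Z)^T\mid Y,\widetilde Y]-2I_p,
\qquad
\mathcal N=\{v\in\mathbb R^p: Dv=0\}. \tag{1}
$$

The DR space $\mathcal S_{\rm DR}$ is the column space of $G=E(D^2)$. Because $v^TGv=E\|Dv\|^2$,

$$
\mathcal S_{\rm DR}=\mathcal N^\perp. \tag{2}
$$

If $G$ is not finite, we take (2) as the definition. Likewise, $\mathcal S_{\rm SAVE}$, the column space of $E[\{\operatorname{var}(Z|Y)-I_p\}^2]$, is the orthogonal complement of $\{v:[\operatorname{var}(Z|Y)-I_p]v=0\}$.

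Let

$$
m=E(Z|Y),\qquad V=E(ZZ^T|Y)-I_p,
$$

and let $\widetilde m,\widetilde V$ be the same functions of $\widetilde Y$. All four have mean 0. For integrable $f(Z)$ and $g(\widetilde Z)$, independence gives

$$
E[f(Z)g(\widetilde Z)\mid Y,\widetilde Y]=E[f(Z)|Y]\,E[g(\widetilde Z)|\widetilde Y],
$$

since the two sides have the same integral over each event $\{Y\in B,\widetilde Y\in B'\}$. Hence

$$
D=V+\widetilde V-m\widetilde m^T-\widetilde m m^T. \tag{3}
$$

*Lemma 1.* For any standardized predictor $Z$, of any dimension, and any vector $v$,

$$
Dv=0\quad\Longleftrightarrow\quad m^Tv=0\ \text{ and }\ Vv=0.
$$

From now on, $P$ is the orthogonal projection onto $\mathcal S$ and $Q=I_p-P$. The linearity and constant variance conditions are as follows.

(a) For each $v\perp\mathcal S$, $E(v^TZ|PZ)$ is a linear function of $PZ$.

(b) For each $v\perp\mathcal S$, $\operatorname{var}(v^TZ|PZ)$ is degenerate.

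Li and Wang word (a) as linearity in $Z$, but the form above is the one that they use in their proof.

*Theorem 1.* Under (a) and (b), $\mathcal S^\perp\subset\mathcal N$. Moreover, $D$ has a version whose column space lies in $\mathcal S$ at every value of $(Y,\widetilde Y)$.

## 3. EXHAUSTIVE ESTIMATION

The main theorem is Theorem 3 of Li and Wang (2007).

*Theorem 2.* The following two conditions are equivalent.

(i) $E[\{v^T(Z-\widetilde Z)\}^2\mid Y,\widetilde Y]$ is nondegenerate for every nonzero $v\in\mathcal S$.

(ii) No nonzero $v\in\mathcal S$ makes both $E(v^TZ|Y)$ and $E[(v^TZ)^2|Y]$ degenerate.

If they hold, and (a) and (b) hold, then $\mathcal S_{\rm DR}=\mathcal S$.

Neither the equivalence of (i) and (ii) nor the next result, their Theorem 4, requires (a) or (b).

*Theorem 3.* $\mathcal S_{\rm DR}=\mathcal S_{\rm SAVE}$.

It matters that Lemma 1 and Theorem 1 concern $Dv$ and not only $v^TDv$. For example, let $Z\sim N(0,I_2)$ and $Y=\operatorname{sign}(Z_1Z_2)$. Then $m=0$ and

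$$
D=\frac2\pi(Y+\widetilde Y)\begin{pmatrix}0&1\\1&0\end{pmatrix}.
$$

For $v=(1,0)^T$ we have $v^TDv=0$, although $Dv\ne0$ with probability $1/2$. The published proof of Li and Wang's Theorem 1 ends by showing that $v^TDv=0$ for $v\perp\mathcal S$, and so leaves the cross terms unchecked. Our proof includes them.

## 4. THE SLICED ESTIMATOR

The formula for $G$ in Li and Wang's Theorem 2 is not needed above, but it is used to compute the estimator. We record it in the form of their equation (4).

*Proposition 1.* Let $\Lambda=E(mm^T)$. If $G$ is finite, then

$$
G=2E(V^2)+2\Lambda^2+2\operatorname{tr}(\Lambda)\Lambda. \tag{4}
$$

Fix a partition of $\mathbb R$ into finitely many intervals, called slices, and ignore those of probability 0. Let $Y^*$ label the slice containing $Y$, and let $F$ be the matrix (4) for the response $Y^*$. The DR estimator $\widehat F$ is the same matrix evaluated at the empirical distribution of $n$ iid copies of $(X,Y^*)$. Let $q=\dim\mathcal S$, and let $\widehat P$ be the projection onto the span of the $q$ leading eigenvectors of $\widehat F$.

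*Corollary 1.* Assume (a), (b), (i), and $E\|X\|^4<\infty$. There are points $t_1,\dots,t_r$, with $r\le q$, such that whenever each $(-\infty,t_j]$ is a union of slices, the column space of $F$ is $\mathcal S$ and $\widehat P-P=O_p(n^{-1/2})$.

The points $t_j$ depend on the distribution of $(X,Y)$. Selecting finitely many functions of the response in this way parallels the argument of Portier and Delyon (2011, thm. 4.2) for first inverse moments.

## 5. CONCLUDING REMARKS

Lemma 1 says that DR discards a direction $v$ exactly when $E(v^TZ|Y)$ and $E(ZZ^Tv|Y)$ are both degenerate. Conditions (a) and (b) ensure that every direction orthogonal to $\mathcal S$ is discarded, and condition (i) ensures that no direction in $\mathcal S$ is. Nothing in Sections 2 and 3 uses a moment beyond the second, or the fact that $Y$ is real-valued. We have not revisited Li and Wang's influence function expansion (their Theorem 5) or their sequential test for the dimension.

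## APPENDIX: PROOFS

### Proof of Lemma 1

If $m^Tv=0$ and $Vv=0$, then the same holds for the copies, and $Dv=0$ by (3).

Conversely, suppose that $Dv=0$. Because $\widetilde m$ and $\widetilde V$ have mean 0 and are independent of $Y$, (3) gives $E(D|Y)=V$. Thus $Vv=0$, and so $\widetilde Vv=0$. Now (3) leaves

$$
0=v^TDv=-2(m^Tv)(\widetilde m^Tv).
$$

The two factors are iid, so $[\Pr(m^Tv\neq0)]^2=0$. ∎

### Proof of Theorem 1

Let $v\perp\mathcal S$. By (a), $E(v^TZ|PZ)=\alpha^TPZ$ for some $\alpha$. This variable is 0, since its second moment is $E(\alpha^TPZZ^Tv)=\alpha^TPv=0$.

The symmetric matrix $\Gamma=\operatorname{var}(Z|PZ)$ is degenerate, since $w^T\Gamma w=\operatorname{var}(w^TQZ|PZ)$ is degenerate for each $w$ by (b). Thus

$$
E(v^TZ|PZ)=0,\qquad E(ZZ^Tv|PZ)=\Gamma v
$$

are both constant. As $Y\perp\!\!\!\perp Z\mid PZ$, we have $E[f(Z)|Y]=E\{E[f(Z)|PZ]\mid Y\}$ for integrable $f(Z)$. So $m^Tv$ and $Vv$ are constant too. They have mean 0, hence vanish, and $Dv=0$ by Lemma 1.

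Applying this to a basis of $\mathcal S^\perp$ gives $DQ=0$. By symmetry of $D$, the matrix $PDP$ is a version of $D$, and its columns always lie in $\mathcal S$. ∎

### Proof of Theorem 2

Let $v$ be a unit vector. Then $v^TZ$ is a standardized predictor of dimension 1, for which the roles of $D$, $m$, and $V$ are played by

$$
E[\{v^T(Z-\widetilde Z)\}^2\mid Y,\widetilde Y]-2,\qquad E(v^TZ|Y),\qquad E[(v^TZ)^2|Y]-1.
$$

Each has mean 0, so it is degenerate exactly when it vanishes. By Lemma 1 in dimension 1, the first vanishes if and only if the other two do. Hence (i) and (ii) are equivalent.

The first of these variables is $v^TDv$, so (i) implies $\mathcal N\cap\mathcal S=\{0\}$. Under (a) and (b), the subspace $\mathcal N$ contains $\mathcal S^\perp$ by Theorem 1. Therefore $\mathcal N=\mathcal S^\perp$, and $\mathcal S_{\rm DR}=\mathcal S$ by (2). ∎

### Proof of Theorem 3

We have $\operatorname{var}(Z|Y)-I_p=V-mm^T$. By Lemma 1, this matrix annihilates each $v\in\mathcal N$. Conversely, if $Vv=mm^Tv$, then $E[(m^Tv)^2]=v^TE(V)v=0$. Hence $m^Tv=0$ and $Vv=0$, so $v\in\mathcal N$. ∎

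### Proof of Proposition 1

Write $D=V+\widetilde V-R$, where $R=m\widetilde m^T+\widetilde mm^T$. The matrix $V=E(D|Y)$ is square integrable because $D$ is, and $R$ is square integrable by independence. Since $E(R|Y)=E(R|\widetilde Y)=E(\widetilde V|Y)=0$, the cross terms in $E(D^2)$ vanish, and $G=2E(V^2)+E(R^2)$. Finally,

$$
R^2=mm^T\widetilde m\widetilde m^T+\widetilde m\widetilde m^Tmm^T+\|\widetilde m\|^2mm^T+\|m\|^2\widetilde m\widetilde m^T
$$

has mean $2\Lambda^2+2\operatorname{tr}(\Lambda)\Lambda$. ∎

### Proof of Corollary 1

For $t\in\mathbb R$, define the subspace

$$
\mathcal N_t=\{v: E[v^TZ\,I(Y\le t)]=0,\ \ E[(ZZ^T-I_p)v\,I(Y\le t)]=0\}.
$$

Half-lines determine finite signed measures, so Lemma 1 and Theorem 2 give $\bigcap_t\mathcal N_t=\mathcal N=\mathcal S^\perp$. This space has codimension $q$. Choosing points one at a time, each lowering the dimension of the intersection, we obtain $\mathcal N=\mathcal N_{t_1}\cap\dots\cap\mathcal N_{t_r}$ with $r\le q$.

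Let $\mathcal N^*$ be the space (1) for the response $Y^*$. Lemma 1 gives $\mathcal N\subset\mathcal N^*$, because $Y^*$ is a function of $Y$. It also gives $\mathcal N^*\subset\mathcal N_{t_j}$ for each $j$, because $I(Y\le t_j)$ is a function of $Y^*$. Hence $\mathcal N^*=\mathcal S^\perp$, and $F$ has column space $\mathcal S$.

The matrix $\widehat F$ is a function of the sample means of $I(Y\in J)$, $XI(Y\in J)$, and $XX^TI(Y\in J)$ over the slices $J$. This function is smooth near the population means, and the averaged variables have finite variances. Thus $\widehat F-F=O_p(n^{-1/2})$. The $q$ leading eigenvalues of $F$ are positive and the rest are 0, so the projection onto the $q$ leading eigenvectors is a smooth function of a symmetric matrix near $F$. Therefore $\widehat P-P=O_p(n^{-1/2})$. ∎

## REFERENCES

Cook, R. D. (1998), *Regression Graphics*, New York: Wiley.

Cook, R. D., and Weisberg, S. (1991), Discussion of "Sliced Inverse Regression for Dimension Reduction," by K. C. Li, *Journal of the American Statistical Association*, 86, 328–332.

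Hoeffding, W. (1948), "A Class of Statistics With Asymptotically Normal Distribution," *The Annals of Mathematical Statistics*, 19, 293–325.

Li, B., and Wang, S. (2007), "On Directional Regression for Dimension Reduction," *Journal of the American Statistical Association*, 102, 997–1008.

Li, B., Zha, H., and Chiaromonte, F. (2005), "Contour Regression: A General Approach to Dimension Reduction," *The Annals of Statistics*, 33, 1580–1616.

Li, K. C. (1991), "Sliced Inverse Regression for Dimension Reduction" (with discussion), *Journal of the American Statistical Association*, 86, 316–342.

Liu, J., Zhang, Y., and Li, J. (2026), "Sufficient Dimension Reduction via Inverse Conditional Mean or Variance Independence," arXiv:2605.07362.

Portier, F., and Delyon, B. (2011), "Test Function: A New Approach for Covering the Central Subspace," arXiv:1106.1056.

Shao, Y., Cook, R. D., and Weisberg, S. (2007), "Marginal Tests With Sliced Average Variance Estimation," *Biometrika*, 94, 285–296.

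Ye, Z., and Weiss, R. E. (2003), "Using the Bootstrap to Select One of a New Class of Dimension Reduction Methods," *Journal of the American Statistical Association*, 98, 968–979.

Ye, Z., and Yang, J. (2008), "Sliced Inverse Moment Regression Using Weighted Chi-Squared Tests for Dimension Reduction," arXiv:0804.1143.
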